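# Two Balanced Trees Suffice: Haar-like Wavelets and Laplacian Smoothness on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Haar-like bases on hierarchical trees give fast transforms and simple learning algorithms for data on graphs. Their theory assumes that one or several balanced trees capture the geometry of the graph. We determine when this assumption holds, for smoothness measured by the graph Laplacian. First, we prove that a graph has a balanced tree in which smooth functions have the coefficient decay of dimension $d$ if and only if its heat kernel satisfies the $d$-dimensional on-diagonal bound. Second, we prove that under this bound and a bound on the weighted degrees, two balanced trees characterize smoothness: fractional Sobolev norms on the graph are equivalent to weighted sums of squared Haar coefficients, with weights depending only on folder size. No doubling or manifold assumption is made, and no constant depends on the number of vertices. One tree does not suffice, even on a grid. The proof uses the solution of the Kadison–Singer problem at each scale. We give an application to semi-supervised learning.

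## 1. Introduction

Data encoded as a weighted graph come with a natural measure of smoothness, the Laplacian energy $f^TLf$, and with its fractional powers. The basis adapted to these energies is the Laplacian eigenbasis, which is global and expensive to apply.

Gavish, Nadler & Coifman (2010) proposed to use Haar-like bases built on balanced hierarchical trees instead. They defined the distance between two points as the relative size of the smallest folder containing both, and proved that smoothness in this metric is equivalent to exponential decay of Haar coefficients. That theory concerns the tree alone. The link to the graph is an assumption, and they left two questions open. Which conditions on the affinities give suitable balanced trees? How is smoothness on the graph related to smoothness on the trees?

We answer both questions for Laplacian smoothness. Our first contribution is a necessary and sufficient condition: up to a constant factor, the best coefficient decay attainable by a balanced tree is determined by the return probabilities of the random walk. Our second contribution is a converse theorem, which needs a second tree. For suitable orderings of the vertices, the two associated Haar bases $\mathfrak B_1,\mathfrak B_2$ satisfy

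$$f^TL^sf\;\asymp\;\sum_{k=1,2}\ \sum_{\psi_I\in\mathfrak B_k}|I|^{-2s/d}\,\langle f,\psi_I\rangle^2 ,$$

where $|I|$ is the number of points in the support of $\psi_I$. The weights are those of the Euclidean case, and all the remaining geometry is carried by the two orderings. For example, every connected unweighted graph of bounded degree has such a representation with $d=1$, for each $0<s<1/2$.

## 2. Problem Setting and Related Work

Let $X$ be a set of $N\ge2$ points, with symmetric affinities $W(x,y)\ge0$ that define a connected graph. We use the unnormalized inner product $\langle f,g\rangle=\sum_xf(x)g(x)$. The Laplacian is

$$Lf(x)=\sum_yW(x,y)\,(f(x)-f(y)).$$

Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $\phi_i$. The maximal weighted degree $\Delta=\max_xL(x,x)$ satisfies $\Delta\le\lambda_N\le2\Delta$. The heat kernel $p_t(x,y)$ is the matrix of $e^{-tL}$. For $0<s<1$,

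$$L^s=c_s\int_0^\infty(\mathrm{Id}-e^{-tL})\,t^{-1-s}\,dt$$

is again the Laplacian of a connected graph, whose affinities we denote by $W_s$. We write $A\asymp B$ if $cB\le A\le CB$. Constants never depend on $N$, on the graph or on $f$.

Under geometric assumptions, much is known. Spaces of homogeneous type have dyadic cubes (Christ, 1990) and regular wavelet bases (Auscher & Hytönen, 2013). Several shifted dyadic systems can recover non-dyadic function spaces (Mei, 2003; Hytönen & Kairema, 2012), and in the latter work their number depends on the doubling constant. The closest model for our converse theorem is the characterization of Besov and Sobolev spaces on the line by the Haar system together with its shifts (Garrigós, Seeger & Ullrich, 2023).

For arbitrary graphs, trees approximate distances (Bartal, 1996) and cuts (Räcke, 2002) up to polylogarithmic factors. Spanning tree wavelets (Sharpnack et al., 2013) and depth-first orderings (Padilla et al., 2018) give one-sided bounds in terms of cut size or total variation. Spectral sparsifiers (Batson et al., 2012) approximate a Laplacian within a constant factor, but provide no multiscale basis. Reordering the data (Ram et al., 2011) and combining several trees (Mishne et al., 2017) are established in practice, and new tree-based transforms continue to appear (Elefante et al., 2026; Fang & Zhuang, 2026).

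It is classical that approximation by local averages implies a Nash inequality, and hence a heat kernel bound (Nash, 1958; Diaconis & Saloff-Coste, 1996). This is the easy direction of Theorem 2 below. To our knowledge, the construction of a tree from the heat kernel bound alone is new, as is the two-tree characterization. Our main tool is the theorem of Marcus, Spielman & Srivastava (2015), in its higher-rank form (Cohen, 2016; Brändén, 2018).

## 3. Main Results

### 3.1. Two Multi-Resolution Analyses

The roughness of $f$ at diffusion time $t$ is

$$E_t(f)=\sum_i\min(1,t\lambda_i)\,\langle f,\phi_i\rangle^2 .$$

Within a factor of two it equals $\min_g\{\|f-g\|^2+t\langle g,Lg\rangle\}$, the cost of Laplacian regularization. We also need the tail of the Green function,

$$\Gamma(t)=\max_x\int_t^\infty\Big(p_u(x,x)-\frac1N\Big)\,du .$$

The cells of a partition $\mathcal P$ of $X$ are called *folders*. The operator $P$ replaces $f$ by its mean $f_F$ on each folder $F$. A sequence of partitions is *nested* if each one refines the next.

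**Theorem 1** *There are absolute constants $K,C$ with the following property. Consider any connected weighted graph. Let $b_0=1$, $t_0=0$, and suppose that positive numbers $b_j,t_j$ satisfy*

$$b_j\ge Kb_{j-1},\qquad t_j\ge Kt_{j-1},\qquad b_j\le\frac1K\min\Big(N,\frac{t_j}{\Gamma(t_j)}\Big)\qquad(1\le j\le J).\tag{1}$$

*Then there are two nested sequences of partitions $(\mathcal P_j)$ and $(\mathcal Q_j)$, all of whose folders at level $j$ have between $b_j/2$ and $3b_j$ points, such that for all $f$ and $1\le j\le J$,*

$$\tfrac1{32}\,E_{t_j}(f)\le\|f-P_jf\|^2+\|f-Q_jf\|^2\le C\,E_{t_j}(f).\tag{2}$$

*If (1) holds with $K\log N$ in place of $K$, a randomized polynomial-time algorithm, given the heat kernels, finds such partitions with probability at least $1-1/N$.*

Thus two piecewise constant approximations measure roughness as accurately as diffusion does. Since $\Gamma$ is decreasing, every graph admits the choice $b_j=K^j$, $t_j=K^{j+1}\Gamma(0)$, for as long as $b_j\le N/K$. Faster decay of the heat kernel permits larger folders.

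### 3.2. Existence of Balanced Trees

Following Gavish et al. (2010), a tree is *balanced* if the ratio of the size of each folder to that of its parent lies in a fixed interval $[\underline B,\overline B]\subset(0,1)$. A *Haar-like basis* attaches to each folder an orthonormal basis of the functions that are supported on it, have mean zero, and are constant on its children. We omit the constant function, and write $\psi_I$ for any basis function attached to the folder $I$. Our constructions use only the simplest balanced trees.

**Definition 3.1** *The bisection tree of an ordering of $X$ is obtained by recursively splitting each interval of $m\ge2$ points into intervals of $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ points. Its Haar-like basis is the Haar basis of the ordering.*

When $N$ is a power of two, this is the classical discrete Haar basis.

**Definition 3.2** *For $d>0$, let $\tau=\tau_d(L)$ be the smallest number such that*

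$$p_t(x,x)\le\frac1N+\Big(\frac\tau t\Big)^{d/2}\qquad\text{for all }x\in X,\ t>0.\tag{3}$$

This number is finite for every connected graph and every $d$.

**Theorem 2** *Let $0<s\le1$ and $s<d/2$. Consider the decay estimate*

$$\sum_{|I|\le b}\langle f,\psi_I\rangle^2\le\kappa\,b^{2s/d}\,\langle f,L^sf\rangle\qquad\text{for all }f\text{ and all }b\ge1.\tag{4}$$

*(i) The Haar basis of some ordering satisfies (4) with $\kappa=C(d,s)\,\tau^s$.*

*(ii) If a Haar-like basis of a balanced tree satisfies (4), then $\kappa\ge c(d,s,\underline B)\,\tau^s$.*

Folder sizes shrink geometrically with depth, so (4) is exponential decay in the tree level. Gavish et al. (2010) expected balanced trees to be tied to some notion of intrinsic dimension. By Theorem 2, the relevant notion is the spectral dimension in (3).

For $d>2$ we may take $s=1$. The constant and the $k$ coarsest Haar functions then approximate $f$ with squared error at most $C\tau(N/k)^{2/d}\langle f,Lf\rangle$. No subspace of dimension $k+1$ can guarantee better than $\langle f,Lf\rangle/\lambda_{k+2}$. Hence, whenever $\lambda_k\le C\tau^{-1}(k/N)^{2/d}$, this Haar basis is optimal among all bases up to a constant.

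### 3.3. Graph Smoothness and Coefficient Decay

Our main result is that decay in two bases also implies smoothness on the graph. A sum over $\mathfrak B_1\cup\mathfrak B_2$ runs over both bases.

**Theorem 3** *Let $0<\theta\le1$ and $\theta<d/2$. Every connected weighted graph has two orderings whose Haar bases satisfy, for all $0<s<\theta$ and all $f$,*

$$c\,\tau^{-s}\sum_{\mathfrak B_1\cup\mathfrak B_2}\frac{\langle f,\psi_I\rangle^2}{|I|^{2s/d}}\;\le\;\langle f,L^sf\rangle\;\le\;C\,\Delta^s\sum_{\mathfrak B_1\cup\mathfrak B_2}\frac{\langle f,\psi_I\rangle^2}{|I|^{2s/d}}.\tag{5}$$

*The constants depend only on $d,\theta,s$.*

In particular, for $d>2$ one pair of orderings serves all $0<s<1$.

Both factors in (5) are optimal on every graph, up to constants. For $\tau^{-s}$ this follows from Theorem 2(ii). For $\Delta^s$ it holds because the sum is at most $2\|f\|^2$, while $\lambda_N\ge\Delta$. So the least distortion attainable by two orderings is of order $(\tau\Delta)^s$, and it is bounded exactly when $\tau\Delta$ is.

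The same trees describe sparsity. Let $\rho_k(x,y)$ be the size of the smallest folder of the $k$-th tree that contains $x$ and $y$. This is $N$ times the tree metric of Gavish et al. (2010).

**Theorem 4** *For the orderings of Theorem 3, $0<s<\theta$ and $1\le p\le2$,*

$$S_p(f):=\sum_{\mathfrak B_1\cup\mathfrak B_2}|I|^{1-\frac p2-\frac{2s}d}\,|\langle f,\psi_I\rangle|^p\;\asymp\;\sum_{k=1,2}\sum_{x\ne y}\frac{|f(x)-f(y)|^p}{\rho_k(x,y)^{1+2s/d}},\tag{6}$$

*and*

$$c\,\tau^{-s}S_p(f)\le\sum_{x\neq y}W_s(x,y)\,|f(x)-f(y)|^p\le C\,\Delta^sS_p(f).\tag{7}$$

If $s=d(2-p)/4$ is in the allowed range, $S_p$ is the plain sum of $p$-th powers of the coefficients. For bounded $\tau\Delta$, approximate sparsity in the two bases is then an intrinsic property of $f$ on the graph.

All proofs are in the supplementary material. The construction has two steps. At each scale we select a few heat kernels and turn them into a soft partition with parts of comparable mass. Each folder of the previous level then chooses one part, and folders that make the same choice are merged. For the second tree, the choices must also detect every function that is constant on the folders of the first. This is possible because such functions have few degrees of freedom compared with the number of choices.

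## 4. Semi-Supervised Learning

Suppose that $n$ points $x_i$ are drawn independently and uniformly from $X$. We observe $f(x_i)+\epsilon_i$, where the noise variables are independent of each other and of the points, with mean zero and variance at most $\sigma^2$.

Let $d>2$, and take the tree of Theorem 2 with $s=1$, with its root at depth $0$. Fix a depth $\ell$ with $2^\ell\le\min(n,N)$. Among the folders of depth at most $\ell$ that contain $x$ and at least one labeled point, choose the smallest, and let $\hat f(x)$ be the average of its labels. This is a variant of the estimator of Gavish et al. (2010).

**Theorem 5** *Let $R^2=\tau N^{2/d-1}\langle f,Lf\rangle$. Then*

$$\frac1N\,\mathbb E\|\hat f-f\|^2\le C(d)\Big(R^2\,2^{-2\ell/d}+\frac{\sigma^22^\ell}{n}\Big).$$

For fixed $R,\sigma$ and $n\le N$, the best depth gives the rate $n^{-2/(d+2)}$, and without noise it gives $n^{-2/d}$. These are the classical rates for one derivative in dimension $d$. Here they follow from (3) alone, with no logarithmic factor and no assumption about smoothness on the tree.

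## 5. Examples

### 5.1. Unweighted Graphs

**Proposition 1** *Every connected unweighted graph has $\tau_1\le\pi$. The hypercube $\{0,1\}^m$ has $\tau_2\Delta\le2$.*

The first statement gives the example in the introduction. It includes all bounded-degree trees and expanders, which need not satisfy any uniform doubling condition. By the second, for each $0<s<1$ the hypercube has two orderings with

$$\langle f,L^sf\rangle\asymp m^s\sum_{\mathfrak B_1\cup\mathfrak B_2}|I|^{-s}\langle f,\psi_I\rangle^2,$$

where the constants are independent of the dimension $m$.

### 5.2. The Grid

Neither the number of trees nor the restriction $s<1$ in Theorem 3 can be improved.

**Proposition 2** *The grid $\{1,\dots,m\}^3$ has $\tau_3\le C$ and $\Delta\le6$. On this graph:*

*(i) Let $1/2<s<1$. If the Haar-like basis of one binary tree satisfies*

$$\sum_I w_I\langle f,\psi_I\rangle^2\le\langle f,L^sf\rangle\le\kappa\sum_I w_I\langle f,\psi_I\rangle^2$$

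*for all $f$, with arbitrary weights $w_I$, then $\kappa\ge c\,m^{2s-1}$.*

*(ii) If the Haar basis of an ordering satisfies $\sum_I|I|^{-2/3}\langle f,\psi_I\rangle^2\le\kappa\langle f,Lf\rangle$ for all $f$, then $\kappa\ge c\log m$.*

## 6. Summary and Discussion

The assumption that several balanced trees capture a graph can be replaced by a condition on the graph itself. One tree gives coefficient decay exactly when the heat kernel bound holds, and a second tree turns decay into a characterization of smoothness.

Three matters are not settled here. The bounds without logarithms are existence statements, and our algorithm needs an extra factor $\log N$ in (1). Theorem 4 covers $1\le p\le2$, and says nothing about the Hölder case $p=\infty$. Finally, for $d<2$ we do not treat the range $d/2\le s<1$.

## A. Supplementary Material

We use the following result. Marcus et al. (2015) proved it for matrices of rank one. The general case is due to Cohen (2016) and Brändén (2018).

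**Theorem A** *Let $Z_i$ be finitely many independent random positive semidefinite matrices, each taking finitely many values. Suppose that $\sum_i\mathbb EZ_i=\mathrm{Id}$ and $\mathbb E\operatorname{tr}Z_i\le\delta$ for all $i$. Then $\|\sum_iZ_i\|\le(1+\sqrt\delta)^2$ with positive probability.*

A two-sided version follows by repeated halving. This argument is known (Nitzan et al., 2016; Bownik, 2024), and we include it for completeness.

**Lemma 1** *There is an absolute $\varepsilon_0>0$ with the following property. Let $A_i$ be finitely many independent, finitely valued, positive semidefinite operators on a Euclidean space. Suppose that $\sum_i\mathbb EA_i\preceq\mathrm{Id}$ and that $\operatorname{tr}A_i\le\varepsilon_0$ for every outcome. Then some outcome satisfies $\|\sum_i(A_i-\mathbb EA_i)\|\le1/8$.*

**Proof:** Replace each $A_i$ by a uniform choice from a list of $2^M$ of its values, with repetitions allowed. For large $M$ this changes the sum of the means by at most $1/16$ in norm. We halve the lists until each has one entry.

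Suppose that the lists have length $2^m$, where $m\ge1$, and that the sum $S$ of their means satisfies $S\preceq2\,\mathrm{Id}$. Pair up the entries within each list. For each pair $\{U,V\}$ choose $2^{-m}(U\oplus V)$ or $2^{-m}(V\oplus U)$, independently and with equal probability. These matrices have trace at most $\delta=2^{1-m}\varepsilon_0$, and their means add up to $\frac12(S\oplus S)$. Complete this sum to the identity by deterministic positive semidefinite matrices of trace at most $\delta$, and apply Theorem A.

The outcome splits each list into two halves. The resulting sums of means $S',S''$ satisfy $S'-S\preceq6\sqrt\delta\,\mathrm{Id}$ and $S''-S\preceq6\sqrt\delta\,\mathrm{Id}$. Since $S'+S''=2S$, we get $\|S'-S\|\le6\sqrt\delta$. Keep the first halves.

The total change over all $m$ is at most $21\sqrt{\varepsilon_0}$, which equals $1/16$ for $\varepsilon_0=336^{-2}$. In particular, $S\preceq2\,\mathrm{Id}$ holds throughout. □

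We apply Lemma 1 to quadratic forms. If $\Lambda$ is a linear functional with $\Lambda(v)^2\le\varepsilon\|v\|^2$, then the form $\Lambda^2$ has trace at most $\varepsilon$. Taking direct sums, we can treat several spaces at once, provided that the traces add up to at most $\varepsilon_0$.

**Lemma 2** *Let $M$ be a symmetric matrix with nonnegative entries and $\|M\|\le\gamma$. Its indices can be ordered so that $\sum_{z'\le z}M(z,z')\le\gamma$ for every $z$.*

**Proof:** Every nonempty index set $F$ has $\langle\mathbf 1_F,M\mathbf 1_F\rangle\le\gamma|F|$, so some $z\in F$ has $\sum_{z'\in F}M(z,z')\le\gamma$. Start with all indices, put such a $z$ last, remove it and repeat. □

Fix $t>0$. Let $T=e^{-tL}$, a symmetric stochastic matrix with columns $T_y$. Put

$$V_y(f)=\sum_xT(x,y)\,\big(f(x)-Tf(y)\big)^2 .$$

Then $\sum_yV_y(f)=\langle f,(\mathrm{Id}-T^2)f\rangle$, so

$$\tfrac12E_t(f)\le\sum_yV_y(f)\le2E_t(f).\tag{8}$$

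Let $H_t$ be the span of the $\phi_i$ with $0<\lambda_i\le1/t$, with squared norm $E_t(f)=t\langle f,Lf\rangle$. We have

$$\|f\|_\infty^2\le\frac{e\,\Gamma(t)}t\,E_t(f)\quad(f\in H_t),\qquad\|T_y\|^2=p_{2t}(y,y)\le\frac1N+\frac{\Gamma(t)}t.\tag{9}$$

The first bound follows from the Cauchy–Schwarz inequality and $\sum_{i\ge2}e^{-t\lambda_i}\phi_i(x)^2/\lambda_i\le\Gamma(t)$. The second holds because $p_u(y,y)$ decreases in $u$.

The next lemma constructs the soft partitions.

**Lemma 3** *Let $b\ge1$ and $b\,(1/N+\Gamma(t)/t)\le\varepsilon_0/20$. There are a finite set $Y$, a kernel $\pi:X\times Y\to[0,1]$ with $\sum_y\pi(x,y)=1$, and linear functionals $\alpha_y$ with $|\alpha_y(f)|\le\|f\|_\infty$, such that:*

*(a) the masses $m_y=\sum_x\pi(x,y)$ lie in $[b,2b]$;*

*(b) $\sum_{x,y}\pi(x,y)(f(x)-\alpha_y(f))^2\le C_1E_t(f)$ for all $f\in H_t$, where $C_1$ is absolute;*

*(c) $\sum_{x,y}\pi(x,y)(f(x)-a_y)^2\ge\frac12E_t(f)$ for all $f\in\mathbb R^X$ and $a\in\mathbb R^Y$.*

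**Proof:** *Step 1: centers.* Let $B=8b$. For $y\in X$, let $\xi_y$ independently equal $B$ with probability $1/B$ and $0$ otherwise. Consider the forms $\xi_y\,(T_yT_y^T\oplus\frac12V_y)$ on $\mathbb R^X\oplus H_t$. By (8), their means add up to at most the identity. By (9) and $V_y(f)\le\sum_xT(x,y)f(x)^2$, their traces are at most $\varepsilon_0$.

Lemma 1 gives $Y\subset X$ such that $M=B\sum_{y\in Y}T_yT_y^T$ satisfies

$$\|M-T^2\|\le\tfrac18,\qquad B\sum_{y\in Y}V_y(f)\le3E_t(f)\quad(f\in H_t).\tag{10}$$

Set $\alpha_y(f)=Tf(y)$. For $f\in H_t$, call the left side of (b) the *cost* of a kernel.

*Step 2: assigning every point.* The row sums of $M$ are $h(x)=B\sum_{y\in Y}T(x,y)$. Let $U=\{x:h(x)<1/8\}$. For $x\notin U$ put $\pi_1(x,y)=BT(x,y)/h(x)$. By (10), these rows cost at most $24E_t(f)$ in total.

The restriction of $M$ to $U\times U$ is symmetric and nonnegative with row sums below $1/8$, so its norm is at most $1/8$. The restriction of $T^2$ therefore has norm at most $1/4$. Order $U$ by applying Lemma 2 to the latter, and place $X\setminus U$ after $U$.

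From $x\in U$, take a step according to $T^2(x,\cdot)$, conditioned on moving to a strictly later point. The conditioning event has probability at least $3/4$, so the transition probabilities are at most $\frac43T^2(x,x')$. Continue until the chain leaves $U$, and let $Z_x$ be the exit point.

A point of $U$ can be entered only from earlier points. By symmetry and the choice of order, the transition probabilities into it add up to at most $\frac43\cdot\frac14=\frac13$. Start one unit of mass at each point of $U$. After $k$ steps, each point of $U$ holds mass at most $3^{-k}$. Consequently each point outside $U$ receives total mass at most $\frac43\sum_{k\ge0}3^{-k}=2$.

By (8), $\sum_{x,x'}T^2(x,x')(f(x)-f(x'))^2\le4E_t(f)$. Minkowski's inequality over the steps of the chain now gives

$$\Big(\sum_{x\in U}\mathbb E\,(f(x)-f(Z_x))^2\Big)^{1/2}\le\sum_{k\ge0}\Big(3^{-k}\cdot\tfrac{16}3E_t(f)\Big)^{1/2}\le6\,E_t(f)^{1/2}.$$

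For $x\in U$ put $\pi_1(x,\cdot)=\mathbb E\,\pi_1(Z_x,\cdot)$. These rows cost at most $(2\cdot36+2\cdot2\cdot24)E_t(f)$. Thus $\pi_1$ is stochastic and has cost at most $CE_t(f)$.

*Step 3: giving every center enough mass.* The matrix $(B\langle T_y,T_{y'}\rangle)_{y,y'\in Y}$ has norm $\|M\|\le2$. Order $Y$ by Lemma 2, and let $h_y(x)=B\sum_{y'\le y}T(x,y')$. Then $\sum_xT(x,y)h_y(x)\le2$. Define

$$\pi_0(x,y)=\tfrac B4\,T(x,y)\,\mathbf 1\{h_y(x)\le4\}.$$

Since $h_y(x)$ increases with $y$, the row sums $r(x)$ of $\pi_0$ are at most $1$. By Markov's inequality, its column sums are at least $B/8=b$. By (10), its cost is at most $E_t(f)$.

So $\pi'=\pi_0+(1-r)\pi_1$ is stochastic, with column sums at least $b$ and cost at most $CE_t(f)$. Split each column of mass $m$ into $\lfloor m/b\rfloor$ equal copies with the same functional, enlarging $Y$ accordingly. The cost is unchanged, and all masses now lie in $[b,2b]$.

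*Step 4: smoothing.* Let $\pi=T\pi'$. Row and column sums are unchanged, which gives (a). The cost of $\pi$ is at most twice that of $\pi'$ plus $2\sum_{x,z}T(x,z)(f(x)-f(z))^2$. The last term is at most $4E_t(f)$, which gives (b). Finally, by (8),

$$\sum_{x,y}\pi(x,y)(f(x)-a_y)^2=\sum_{z,y}\pi'(z,y)\sum_xT(x,z)(f(x)-a_y)^2\ge\sum_zV_z(f)\ge\tfrac12E_t(f).$$

This is (c). □

**Proof of Theorem 1:** Put $C_2=8+6C_1$, and let $K\ge C_2$ be a large absolute constant. Both sequences start from the partition into singletons at level $0$. We build the whole first sequence and then the second. By induction we maintain the size bounds and

$$\|f-P_jf\|^2\le C_2E_{t_j}(f),\qquad\|f-Q_jf\|^2\le C_2E_{t_j}(f)\qquad\text{for all }f.\tag{11}$$

*The first sequence.* Write $t=t_j$ and $b=b_j$. By (1), Lemma 3 applies. Let each folder $F\in\mathcal P_{j-1}$ independently choose $y(F)\in Y$, with

$$\Pr[y(F)=y]=\frac1{|F|}\sum_{x\in F}\pi(x,y).$$

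Form $\mathcal P_j$ by merging the folders that make the same choice. Note that $|F|\le3b/K$. We attach two random forms to $F$.

The first form is $|F|\,a_{y(F)}^2$, on $\mathbb R^Y$ with squared norm $\sum_ym_ya_y^2$. Its trace is at most $3/K$, and the means add up to the identity.

The second form, on $H_t$, is

$$\frac{|F|\,\big(f_F-\alpha_{y(F)}(f)\big)^2}{2+2C_1}.$$

By (1) and (9), its trace is at most $12e/K^2$. For $f\in H_t$, the induction hypothesis gives

$$\|f-P_{j-1}f\|^2\le C_2t_{j-1}\langle f,Lf\rangle\le E_t(f).\tag{12}$$

This inequality is what keeps the constants from accumulating over the levels. Together with Lemma 3(b), it yields

$$\sum_F\mathbb E\,|F|\big(f_F-\alpha_{y(F)}(f)\big)^2=\sum_{x,y}\pi(x,y)\big(P_{j-1}f(x)-\alpha_y(f)\big)^2\le(2+2C_1)E_t(f).$$

So the means of the second forms add up to at most the identity.

Apply Lemma 1 to the direct sum. By the first form, the folder indexed by $y$ has size between $\frac78m_y$ and $\frac98m_y$, which proves the size bounds. By the second form and (12), every $f\in H_t$ satisfies

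$$\|f-P_jf\|^2\le\|f-P_{j-1}f\|^2+\sum_F|F|\big(f_F-\alpha_{y(F)}(f)\big)^2\le(4+3C_1)E_t(f).$$

A general $f$ is the sum of a constant, a function $f'\in H_t$, and a function $f''$ spanned by eigenvectors with $\lambda_i>1/t$. Here $E_t(f)=E_t(f')+\|f''\|^2$ and $\|f''-P_jf''\|\le\|f''\|$. This proves (11) for $P_j$.

*The second sequence.* Use the same random choices and the same two forms, now for the folders $F\in\mathcal Q_{j-1}$. We add a third form. Its space consists of the pairs $(g,a)$, where $g=P_jg$ has mean zero and $a\in\mathbb R^Y$. The squared norm is

$$\mathcal N(g,a)=\sum_{x,y}\pi(x,y)(g(x)-a_y)^2+\|g-Q_{j-1}g\|^2.$$

Lemma 3(c) gives $E_t(g)\le2\mathcal N$. In particular, $\mathcal N=0$ forces $g=0$ and then $a=0$, so $\mathcal N$ is positive definite.

The third form is $\frac12|F|(g_F-a_{y(F)})^2$. Its means add up to $\frac12\mathcal M$, where

$$\mathcal M(g,a)=\sum_{x,y}\pi(x,y)\big(Q_{j-1}g(x)-a_y\big)^2 .$$

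The triangle inequality gives

$$\mathcal M\le2\mathcal N,\qquad\mathcal N\le2\mathcal M+3\|g-Q_{j-1}g\|^2.\tag{13}$$

To bound the trace, decompose $g=g'+g''$ as above. Each value of $g$ is the mean of $g$ over a folder of $\mathcal P_j$, and that folder has at least $b/2$ points. Hence, by (1) and (9),

$$\|g\|_\infty\le\|g'\|_\infty+\sqrt{2/b}\,\|g''\|\le\sqrt{4E_t(g)/b}\le\sqrt{8\mathcal N/b}.$$

By Jensen's inequality, $a_y$ is within $\sqrt{\mathcal N/m_y}\le\sqrt{\mathcal N/b}$ of a weighted mean of $g$. Thus $|g_F-a_y|\le7\sqrt{\mathcal N/b}$ for all $F$ and $y$. The third form therefore has trace at most $74/K$.

For large $K$, Lemma 1 applies to all three forms together. The first two give the size bounds and (11) for $Q_j$, as before. The third, combined with (13), gives for all $(g,a)$

$$\sum_F|F|(g_F-a_{y(F)})^2\ge\mathcal M-\tfrac14\mathcal N\ge\tfrac14\mathcal N-\tfrac32\|g-Q_{j-1}g\|^2.$$

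Take $a_y$ to be the mean of $g$ on the new folder indexed by $y$. The left side becomes $\|Q_{j-1}g-Q_jg\|^2$. By orthogonality,

$$E_t(g)\le2\mathcal N\le12\,\|g-Q_jg\|^2.$$

Finally, let $f$ be arbitrary. We may assume that it has mean zero. Put $g=P_jf$. Since $E_t^{1/2}$ is a seminorm bounded by $\|\cdot\|$,

$$E_t(f)^{1/2}\le\sqrt{12}\,\|g-Q_jg\|+\|f-g\|\le\sqrt{12}\,\|f-Q_jf\|+(1+\sqrt{12})\,\|f-P_jf\|.$$

The Cauchy–Schwarz inequality gives the lower bound in (2). The upper bound is (11).

*The algorithm.* With $K\log N$ in place of $K$, all traces above and in Lemma 3 are at most $\varepsilon=C/(K\log N)$. All spaces have dimension $O(N)$. The matrix Bernstein inequality (Tropp, 2012) shows that a random outcome violates the conclusion of Lemma 1 with probability at most $CNe^{-c/\varepsilon}$. There are at most $3J\le3N$ applications, so for large $K$ all succeed with probability at least $1-1/N$. The remaining steps are explicit matrix computations. □

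To pass to bisection trees, we compare hierarchies of intervals. Fix an ordering of $X$. Consider a nested sequence $(\mathcal A_i)$ of partitions into intervals, running from the singletons to $\{X\}$. Call it *regular with sizes $a_i=r^i$*, where $r>1$, if all intervals of $\mathcal A_i$ have length $\asymp a_i$. The next lemma is a form of the standard fact that Haar systems characterize smoothness below $1/2$ on the line.

**Lemma 4** *Let $(\mathcal A_i)$ and $(\mathcal P_j)$ be regular for the same ordering, with sizes $a_i$ and $b_j$. For $0<\beta<1$,*

$$\sum_ia_i^{-\beta}\|f-A_if\|^2\asymp\sum_jb_j^{-\beta}\|f-P_jf\|^2,$$

*and the same holds with suprema in place of sums. The constants depend only on $\beta$ and the regularity parameters.*

**Proof:** Up to a constant function, $f=\sum_{j\ge1}g_j$, where $g_j=P_{j-1}f-P_jf$ and $\|g_j\|\le\|f-P_jf\|$. The function $g_j$ is constant on the intervals of $\mathcal P_{j-1}$.

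Only those intervals of $\mathcal A_i$ that meet more than one interval of $\mathcal P_{j-1}$ contribute to $g_j-A_ig_j$. They cover at most $Ca_i$ points of each interval of $\mathcal P_{j-1}$. Thus $\|g_j-A_ig_j\|^2\le C\min(1,a_i/b_j)\|g_j\|^2$, and

$$a_i^{-\beta/2}\|f-A_if\|\le C\sum_j\min\Big\{\Big(\frac{b_j}{a_i}\Big)^{\beta/2},\Big(\frac{a_i}{b_j}\Big)^{(1-\beta)/2}\Big\}\,b_j^{-\beta/2}\|f-P_jf\|.$$

This kernel has bounded row and column sums, so it is bounded on $\ell^2$ and on $\ell^\infty$. Exchanging the two hierarchies completes the proof. □

The levels of a bisection tree, counted upward from the leaves, form a regular hierarchy $(\mathcal A_i)$ with interval lengths in $[2^{i-1},2^i]$. Moreover, $\|f-A_if\|^2$ is the sum of the squared coefficients at levels up to $i$. Summing a geometric series gives, for $\beta>0$,

$$\sum_i2^{-i\beta}\|f-A_if\|^2\asymp\sum_I|I|^{-\beta}\langle f,\psi_I\rangle^2.\tag{14}$$

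We also need the behavior of $\tau$ under fractional powers. Let $\mu_x(\lambda)=\sum_{0<\lambda_i\le\lambda}\phi_i(x)^2$. Then

$$\mu_x(\lambda)\le e\Big(p_{1/\lambda}(x,x)-\frac1N\Big),\qquad p_t(x,x)-\frac1N=\int_0^\infty te^{-t\lambda}\mu_x(\lambda)\,d\lambda.\tag{15}$$

Consequently, with constants depending on $d$ and $s$,

$$\tau_d(L)\asymp\sup_{x,\lambda}\frac{\mu_x(\lambda)^{2/d}}\lambda,\qquad\tau_{d/s}(L^s)\asymp\tau_d(L)^s.\tag{16}$$

**Proof of Theorem 2:** By (16), we may replace $(L,d)$ by $(L^s,d/s)$. So assume that $s=1$ and $d>2$.

(i) Rescale $L$ so that $\tau=1$. Then $\Gamma(t)\le t^{1-d/2}/(d/2-1)$. Set

$$b_j=K^{jd/2},\qquad t_j=\Big(\frac{K}{d/2-1}\Big)^{2/d}K^j\qquad(j\ge1).$$

Let $J$ be the largest index with $b_J\le N/K$, or $J=0$ if there is none. Condition (1) holds, so Theorem 1 applies. Append the partitions $\mathcal P_{J+1}=\mathcal Q_{J+1}=\{X\}$, and note that $b_{J+1}\asymp N$.

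By (15), $1\le\sum_x\mu_x(\lambda_2)\le eN\lambda_2^{d/2}$. Hence $t_{J+1}\lambda_2\ge c$, and $E_{t_{J+1}}(f)\asymp\|f-f_X\|^2$. Therefore

$$\|f-P_jf\|^2+\|f-Q_jf\|^2\asymp E_{t_j}(f),\qquad t_j\asymp b_j^{2/d}\qquad(1\le j\le J+1).\tag{17}$$

For each of the two nested sequences, order $X$ so that all its folders are intervals. Each sequence is regular for its own ordering.

Since $E_t(f)\le t\langle f,Lf\rangle$, (17) gives $\sup_jb_j^{-2/d}\|f-P_jf\|^2\le C\langle f,Lf\rangle$. Lemma 4 with $\beta=2/d$ transfers this bound to the bisection tree, which proves (4).

(ii) We use Nash's argument. Let $f$ have mean zero, and let $g$ be what remains after removing the terms with $|I|\le b$. If $b\ge N$, then $g=0$. Otherwise $g$ averages $f$ over the maximal folders of size at most $b$, each of which has at least $\underline Bb$ points. In both cases $\|g\|^2\le\|f\|_1^2/(\underline Bb)$, so

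$$\|f\|^2\le\kappa b^{2/d}\langle f,Lf\rangle+\frac{\|f\|_1^2}{\underline Bb}.$$

Take $f=p_t(x,\cdot)-1/N$, and let $u(t)=\|f\|^2=p_{2t}(x,x)-1/N$. Then $\|f\|_1\le2$ and $u'=-2\langle f,Lf\rangle$. The choice $b=8/(\underline Bu)$ gives

$$u'\le-\kappa^{-1}(\underline B/8)^{2/d}\,u^{1+2/d}.$$

Integrating, we obtain $\tau\le d\,(8/\underline B)^{2/d}\kappa$. □

**Proof of Theorem 3:** Replace $(L,d,s)$ by $(L^\theta,d/\theta,s/\theta)$, using (16) and $\|L^\theta\|\le(2\Delta)^\theta$. After rescaling, we may assume that $\theta=1$, $d>2$ and $\tau=1$. At $t=4^{2/d}$ we have $e^{-t\Delta}\le p_t(x,x)\le3/4$, so $\Delta\ge c$.

Take the two orderings constructed above. They do not depend on $s$. By (14), Lemma 4 with $\beta=2s/d$, and (17),

$$\sum_{\mathfrak B_1\cup\mathfrak B_2}\frac{\langle f,\psi_I\rangle^2}{|I|^{2s/d}}\asymp\sum_i\omega(\lambda_i)\langle f,\phi_i\rangle^2,\qquad\omega(\lambda)=\sum_{j=1}^{J+1}t_j^{-s}\min(1,t_j\lambda).$$

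Since $0<s<1$, summing two geometric series gives $\omega(\lambda)\le C\lambda^s$.

For the reverse bound, let $\lambda_2\le\lambda\le2\Delta$. If $t_1\lambda\ge1$, then $\omega(\lambda)\ge t_1^{-s}\ge c(\lambda/\Delta)^s$. Otherwise take the largest $j\le J+1$ with $t_j\lambda\le1$. Then $t_j\lambda\ge c$, because either $t_j\lambda>1/K$ or $j=J+1$. Hence $\omega(\lambda)\ge c\lambda^s\ge c'(\lambda/\Delta)^s$. This proves (5). □

**Proof of Theorem 4:** Put $\beta=2s/d$, and consider one of the two trees, with folder-size function $\rho$. If $I$ has children $I'$ and $I''$, let $\delta_I=|f_{I'}-f_{I''}|$. Then $|\langle f,\psi_I\rangle|\asymp|I|^{1/2}\delta_I$. For (6) it suffices to show that

$$\sum_{x\ne y}\frac{|f(x)-f(y)|^p}{\rho(x,y)^{1+\beta}}\asymp\sum_I|I|^{1-\beta}\delta_I^p.$$

The lower bound is Jensen's inequality on $I'\times I''$.

For the upper bound, the left side is at most $C\sum_I|I|^{-\beta}\sum_{x\in I}|f(x)-f_I|^p$. Folder sizes decrease geometrically along a branch. Telescoping and Hölder's inequality therefore give

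$$|f(x)-f_I|^p\le\Big(\sum_{F:\,x\in F\subseteq I}\delta_F\Big)^p\le C\sum_{F:\,x\in F\subseteq I}\Big(\frac{|I|}{|F|}\Big)^{\beta/2}\delta_F^p.$$

Sum over $x$ and $I$, using $\sum_{I\supseteq F}|I|^{-\beta/2}\le C|F|^{-\beta/2}$. This proves (6).

For $p=2$, (7) is Theorem 3. In view of (6), it compares two sums of the form $\sum_{x,y}w(x,y)|f(x)-f(y)|^2$. For $p<2$ we use the representation of Schoenberg (1938),

$$|u-v|^p=c_p\int_0^\infty|e^{i\xi u}-e^{i\xi v}|^2\,\xi^{-1-p}\,d\xi.$$

Apply the case $p=2$ to $\cos(\xi f)$ and $\sin(\xi f)$, add the two inequalities, and integrate. □

**Proof of Theorem 5:** Fix $x$, and let $I_0\supset\dots\supset I_\ell$ be its folders. They satisfy $|I_k|/N\ge2^{-k-1}$.

If $I_\ell$ contains $n_x$ labels, the noise contributes at most $2\sigma^2/(1+n_x)$ to the conditional mean squared error at $x$. Since $n_x$ is binomial, this has expectation at most $4\sigma^22^\ell/n$.

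Now consider noiseless labels. For $k<\ell$, the folder $I_k$ is used only if $I_{k+1}$ has no label. That event has probability at most $q_k=\exp(-2^{\ell-k-2})$. Put $q_\ell=1$.

Given that $I_k$ is used, the averaged points are uniform on $I_k\setminus I_{k+1}$, or on $I_\ell$ when $k=\ell$. This set has at least $|I_k|/3$ points. By Jensen's inequality, the conditional mean squared error is at most $3|I_k|^{-1}\sum_{y\in I_k}(f(x)-f(y))^2$.

Let $D_k$ be the averaging operator at depth $k$. Summing over $x$ and $k$, and using Theorem 2, we bound the total by

$$6\sum_{k\le\ell}q_k\|f-D_kf\|^2\le CNR^2\sum_{k\le\ell}q_k2^{-2k/d}\le CNR^2\,2^{-2\ell/d}.\qquad\square$$

**Proof of Proposition 1:** Let $f$ be spanned by eigenvectors with $0<\lambda_i\le\lambda$, and fix $x$. Since $f$ has mean zero, some simple path joins $x$ to a point where $f$ vanishes or has the opposite sign. Telescoping $f|f|$ along this path gives

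$$f(x)^2\le\sum_{uv\in\text{path}}|f(u)-f(v)|\,\big(|f(u)|+|f(v)|\big)\le2\langle f,Lf\rangle^{1/2}\|f\|\le2\sqrt\lambda\,\|f\|^2.$$

Hence $\mu_x(\lambda)\le2\sqrt\lambda$, and (15) gives $\tau_1\le\pi$.

On any graph $\tau_2\le\Gamma(0)$, because $p_t(x,x)$ decreases in $t$. The hypercube has $\Delta=m$ and

$$\Gamma(0)=2^{-m}\sum_{k\ge1}\binom mk\frac1{2k}\le2^{-m}\sum_{k\ge0}\binom mk\frac1{k+1}\le\frac2{m+1}.\qquad\square$$

**Proof of Proposition 2:** The eigenvectors are products of cosines, indexed by $k\in\{0,\dots,m-1\}^3$. They satisfy $\phi_k(x)^2\le8/N$, and their eigenvalues are $\asymp|k|^2/m^2$. So $\mu_x(\lambda)\le C\lambda^{3/2}$, and $\tau_3\le C$ by (16).

(i) Taking for $f$ an eigenvector of $\lambda_2$ shows that some weight satisfies $w_I\le\lambda_2^s\le Cm^{-2s}$. Let $F$ be the smaller child of $I$. Up to sign, $\psi_I\ge(2|F|)^{-1/2}$ on $F$ and $\psi_I\le0$ elsewhere. A set of $|F|\le N/2$ grid points has at least $c|F|^{2/3}$ boundary edges (Bollobás & Leader, 1991). Since $\|L\|\le12$,

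$$\kappa w_I\ge\langle\psi_I,L^s\psi_I\rangle\ge12^{s-1}\langle\psi_I,L\psi_I\rangle\ge c|F|^{-1/3}\ge c/m.$$

Thus $\kappa\ge c\,m^{2s-1}$.

(ii) The three coordinate functions have total energy at most $3N$. For any $b\ge2$ lattice points, the sum of the squared distances to their mean is at least $cb^{5/3}$. Take $\beta=2/3$ in (14) and sum over the three coordinate functions. Each level $i\ge2$ contributes at least $cN$ to the left side, and there are at least $c\log m$ such levels. Hence $\kappa\ge c\log m$. □
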